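\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{claim}{Claim}
\renewcommand{\theclaim}{\Alph{claim}}
\newenvironment{subproof}{\par\noindent{\sl Proof of Claim~\theclaim.~}}%
{$\,\triangleleft$\par\medskip\par}

\newcommand{\cor}{\mathsf{CR}}
\newcommand{\dcor}{\textsf{\upshape D-CR}}

\title{On the Reconstructional Color Refinement\\ with Smaller Cards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Arvind, Köbler, and Verbitsky showed that running color refinement on the
vertex-deleted subgraphs of a graph reveals whether the graph is connected.
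We ask what happens if each subgraph misses $\ell$ vertices rather than one.
The classical tool for such questions, Kelly's counting lemma, fails in this
setting. We prove that the connectedness of an $n$-vertex graph is nevertheless
determined whenever $1\le\ell\le\sqrt n/120$. If the minimum degree is at least
$\log_2n$, then even a constant fraction of all vertices can be deleted.
The same bounds follow for $(n-\ell)$-Reconstruction Graph Neural Networks.
\end{abstract}

\section{Introduction}

The \emph{$k$-deck} of an $n$-vertex graph $G$ is the multiset of the isomorphism
types of its $k$-vertex induced subgraphs. These subgraphs are called \emph{cards}.
Throughout, $\ell=n-k$ is the number of vertices missing from a card.
Kelly \cite{Kelly57} proposed to study reconstruction from decks with $\ell>1$,
and connectedness has become a standard test case. It is determined by the
$k$-deck if $\ell=1$ and $n\ge3$ \cite{Harary64}, if $\ell=2$ and $n\ge6$
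\cite{Manvel74}, and if $\ell=3$ and $n\ge7$ \cite{KNWZ20}. Spinoza and West
\cite{SpinozaW19} allowed $\ell$ to be of order $\sqrt{\log n/\log\log n}$, and
Groenland, Johnston, Scott, and Tan \cite{GJST} reached $\ell\le n/10$.

Instead of making the cards smaller, one can reveal less about each of them.
Let $\cor(F)$ be the multiset of vertex colors that \emph{color refinement}, the
one-dimensional Weisfeiler-Leman algorithm, produces on a graph $F$ (see
Section~\ref{s:prel}). We write $\dcor_k(G)$ for the multiset of the invariants
$\cor(F)$ over all $\binom nk$ cards $F$ of $G$. Since color refinement confuses a
hexagon with two triangles, we cannot even see which of the cards are connected.
Still, the following is true.

\begin{theorem}[Arvind, Köbler, and Verbitsky \cite{AKV24}]\label{thm:akv}
For $n\ge3$, the connectedness of an $n$-vertex graph $G$ is determined by
$\dcor_{n-1}(G)$.
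\end{theorem}

The question we study is whether connectedness survives both losses of
information at once. To our knowledge, this was not known for any $\ell\ge2$.
The proof in \cite{AKV24} identifies each card with the deleted vertex and
recovers the iterated degree of this vertex, which ties it to $\ell=1$.
Our main result allows polynomially many deletions.

\begin{theorem}\label{thm:main}
If $1\le\ell\le\sqrt n/120$, then the connectedness of an $n$-vertex graph $G$
is determined by $\dcor_{n-\ell}(G)$.
\end{theorem}

In the absence of vertices of small degree, the range is wider.

\begin{theorem}\label{thm:degree}
Let $G$ be an $n$-vertex graph of minimum degree $\delta\ge3$. If
$1\le\ell\le n^{1-6/(\delta+1)}/1200$, then the connectedness of $G$ is determined
by $\dcor_{n-\ell}(G)$. In particular, this holds if $\delta\ge\log_2n$ and
$1\le\ell\le n/76800$.
\end{theorem}

Here the degree condition is imposed on $G$ only, and not on the graphs with which
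$G$ is compared. We now put the two theorems in context.

\paragraph{Consequences for GNNs.}
A \emph{$k$-Reconstruction GNN} of Cotta, Morris, and Ribeiro \cite{CottaMR21}
applies a graph neural network to every $k$-vertex card and aggregates the results.
They prove that this architecture identifies the $n$-cycle for $\ell$ up to order
$\sqrt{\log n/\log\log n}$, and they observe in experiments that it learns
connectedness. On graphs of a given order, GNNs can match the power of color
refinement \cite{Morris19}, so we obtain the following.

\begin{corollary}
If $1\le\ell\le\sqrt n/120$, then some $(n-\ell)$-Reconstruction GNN separates the
connected $n$-vertex graphs from the disconnected ones.
\end{corollary}

\paragraph{Isomorphism invariants of graphs.}
By Kelly's lemma \cite{Kelly57}, the $k$-deck gives the number of copies in $G$ of
every graph with at most $k$ vertices, and hence all smaller decks. This is false
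for $\dcor_k$, and these invariants do not form a hierarchy (cf.~\cite{CottaMR21}).
For instance, the Shrikhande graph and the $4\times4$ rook's graph have the same
$\dcor_{15}$, being strongly regular with equal parameters. They differ in
$\dcor_4$, because only the latter contains $K_4$. Thus, a result for one value of
$\ell$ does not formally carry over to any other value. Nor can we follow
\cite{GJST}, where small components are found by counting their extensions with
Kelly's lemma.

\paragraph{Graph reconstruction.}
We compare the number of connected cards with the number of cards having a small
component, and treat graphs with little branching separately. This general plan
was used for ordinary decks by Spinoza and West \cite{SpinozaW19}. To carry it out
for large $\ell$, we show that the number of connected induced subgraphs grows
geometrically with the number of deleted vertices (Lemma~\ref{lem:growth}). To carry
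it out under color refinement, we show that the disconnected subgraphs that
look connected are in the minority (Lemmas~\ref{lem:cuts} and~\ref{lem:uniform}).

Some bound on $\ell$ is necessary: the path $P_n$ has the same $k$-deck as the
disjoint union of $C_{\lceil n/2\rceil+1}$ and $P_{\lfloor n/2\rfloor-1}$ for all
$k\le\lfloor n/2\rfloor$ \cite{SpinozaW19}. We do not know whether $\sqrt n$ is the
right order in Theorem~\ref{thm:main}, and leave it open whether a linear bound
holds for all graphs.

\section{Color refinement}\label{s:prel}

Graphs are finite and simple, and $|F|$ is the number of vertices of $F$.
We identify a set of vertices with the subgraph it induces. The disjoint union
of graphs is denoted by $+$. A \emph{leaf} is a vertex of degree 1.

Color refinement starts with a coloring $C^0_F$ that gives all vertices of all
graphs the same color. The color $C^{i+1}_F(x)$ is the multiset of the colors
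$C^i_F(y)$ of the neighbors $y$ of $x$. By \emph{the color} of $x$ we mean the
sequence $(C^i_F(x))_{i\ge0}$, and $\cor(F)$ is the multiset of the colors of all
vertices. Since the refinement stabilizes on any finite union of graphs, the color
of a vertex determines the multiset of the colors of its neighbors.

Following \cite{AKV24}, we call two connected graphs \emph{similar} if the same
colors occur in them, possibly with different multiplicities. Two connected graphs
with a common color are similar, as common colors spread to neighbors. Therefore,
$\cor(F)$ tells us, for each connected graph $A$, how many vertices of $F$ lie in
components similar to $A$. In general, it does not tell us the number of these
components.

If $\dcor_k(G)=\dcor_k(H)$, we fix a bijection between the cards of $G$ and the
cards of $H$ that preserves $\cor$, and call corresponding cards \emph{mates}.

Let $\rho(F)$ be the spectral radius of the adjacency matrix of $F$.
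The next facts are standard. Part 2 takes the place of the lemma in \cite{AKV24}
that a connected graph is not similar to its proper subgraph.

\begin{lemma}\label{lem:rho}
\hfill
\begin{enumerate}
\item If connected graphs $A$ and $B$ are similar, then each color occupies the same
fraction of vertices in $A$ and in $B$, and $\rho(A)=\rho(B)$.
\item If $A'$ is a proper subgraph of a connected graph $A$, then $\rho(A')<\rho(A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let a vertex of color $i$ have $b_{ij}$ neighbors of color $j$. The sizes $n_i$ of
the color classes satisfy $n_ib_{ij}=n_jb_{ji}$, which in a connected graph
determines their ratios. A positive eigenvector of the irreducible matrix $(b_{ij})$
lifts to positive eigenvectors of $A$ and $B$ with the same eigenvalue. The equality
$\rho(A)=\rho(B)$ and Part 2 now follow from the Perron-Frobenius theorem; see
\cite[Section 8.8]{GodsilR01}.
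\end{proof}

\begin{definition}
A graph is \emph{uniform} if all its components have the same spectral radius.
\end{definition}

By Lemma~\ref{lem:rho}, the uniformity of $F$ is determined by $\cor(F)$.
In particular, the mate of a connected card is uniform.

\section{Useful lemmas}

Kelly's counting argument does remain valid for stars.

\begin{lemma}\label{lem:stars}
For each $j<k$, the sum $\sum_{v}\binom{\deg v}{j}$ over the vertices of $G$ is
determined by $\dcor_k(G)$. If $k>\sqrt{2n\log(2n)}$, then so is the degree
sequence of~$G$.
\end{lemma}

\begin{proof}
The degrees in each card are known. Adding up the corresponding sums over all cards
gives $\binom{n-j-1}{k-j-1}$ times the sum for $G$. The second statement follows as
in \cite{GJST}. By a result of Borwein and Ingalls \cite{BorweinI94}, in the form
proved in \cite{GJST}, a sequence $(\alpha_i)\in\{0,\ldots,n\}^m$ is determined up to
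order by the sums $\sum_i\binom{\alpha_i}j$ for $0\le j<k$, provided that
$k>\sqrt{2n\log(2m)}$.
\end{proof}

As with ordinary decks, the problem reduces to the detection of small components.

\begin{lemma}\label{lem:giant}
Let $2\le k<n$. If $G$ is connected and $\dcor_k(G)=\dcor_k(H)$, then $H$ has a
component with at least $k$ vertices.
\end{lemma}

\begin{proof}
Assume the opposite, and let $K$ be a component of $H$ with $\rho(K)=\rho(H)$.
This number is positive, since some card has an edge. There is a card $X\supset K$
that contains an isolated vertex of $H$ or a nonempty proper part of a component of $H$.
Indeed, take any card containing $K$ and, if it is not suitable, exchange one of
its vertices outside $K$ for a missing vertex. Such an $X$ has a component of
spectral radius less than $\rho(H)$. Hence the mate of $X$ has a component of
spectral radius $\rho(H)$ with fewer than $k$ vertices. This component extends to a
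connected card of $G$. The spectral radius of this card exceeds $\rho(H)$, so it
has no mate.
\end{proof}

This already gives a short proof of Theorem~\ref{thm:akv}. For $k=n-1$, a
disconnected $H$ must have an isolated vertex. Then $n-1$ cards of $G$ have an
isolated vertex, whereas a connected graph has at least two non-cut vertices.

By a \emph{claw} we mean a subgraph $K_{1,3}$, not necessarily induced. Let
$\beta(F)$ be the number of vertices of $F$ covered by claws, that is, having degree
at least 3 or a neighbor of such degree. This parameter is determined by $\cor(F)$
and does not increase when we pass to a subgraph.

\begin{lemma}\label{lem:noncut}
A connected graph $F$ has at least $\beta(F)/6$ non-cut vertices.
\end{lemma}

\begin{proof}
Suppose that $\beta(F)>0$. Let $T$ be the tree whose nodes are all vertices and all
blocks of $F$, each block being adjacent to the vertices it contains. The leaves of
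$T$ are the non-cut vertices of $F$; let $t$ be their number. Call a node of degree
at least 3 in $T$ a \emph{fork}. The degrees of the forks add up to at most $3t$.

A vertex of degree at least 3 in $F$ lies in three blocks or in a block with at least
three vertices. Hence every vertex covered by a claw is within distance 3 of a fork
in $T$. Assign it to a nearest fork. As the path to this fork has inner nodes of
degree 2, and vertices alternate with blocks, a fork of degree $d$ receives at most
$2d$ vertices. Thus $\beta(F)\le6t$.
\end{proof}

For a connected graph $\Gamma$, let $c_s(\Gamma)$ denote the number of its connected
sets with $|\Gamma|-s$ vertices. More generally, for a nonempty family $\mathcal Q$
of vertex sets, let $c_s(\Gamma,\mathcal Q)$ count only those of them that contain a
member of $\mathcal Q$. Thus, $c_s(\Gamma)=c_s(\Gamma,\{\emptyset\})$.

\begin{lemma}\label{lem:growth}
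Suppose that every member of $\mathcal Q$ has at most $q$ vertices, $g\ge9$, and
$\beta(\Gamma)\ge12(g\ell+q)$. Then
$c_s(\Gamma,\mathcal Q)\ge g\,c_{s-1}(\Gamma,\mathcal Q)$ for all $1\le s\le\ell$.
\end{lemma}

\begin{proof}
Write $c_s=c_s(\Gamma,\mathcal Q)$. Let $0\le s<\ell$, and assume that the inequality
holds for all indices up to $s$. Given a vertex $u$, fix a \emph{search order}
$u=u_1,u_2,\ldots$ of the vertices of $\Gamma$, in which each vertex other than $u$
has an earlier neighbor. Let $X$ be a set counted by $c_s$ with $u\notin X$, and let
$u_{d+1}$ be the first vertex in $X$. Then $X\cup\{u_1,\ldots,u_d\}$ is counted by
$c_{s-d}$ and determines $X$. The number of such sets $X$ is therefore at most
$\sum_{d\ge1}c_{s-d}\le c_s/(g-1)\le c_s/8$.

It follows that every claw lies in at least half of the sets $X$ counted by $c_s$,
and so the average of $\beta(X)$ is at least $\beta(\Gamma)/2$. Choose a member of
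$\mathcal Q$ in each $X$. By Lemma~\ref{lem:noncut}, $X$ has on average at least
$\beta(\Gamma)/12-q\ge g\ell$ non-cut vertices outside this member. Deleting one of
them gives a set counted by $c_{s+1}$, and each set is obtained at most
$s+1\le\ell$ times. Hence $c_{s+1}\ge gc_s$.
\end{proof}

Next we bound the number of ways to cut a graph into pieces of equal spectral
radius. It is essential that the bound does not depend on the order of the graph.

\begin{lemma}\label{lem:cuts}
A connected graph $F$ has at most $8^d$ sets $U$ of $d$ cut vertices such that
$F\setminus U$ is uniform.
\end{lemma}

\begin{proof}
Fix a non-cut vertex $o$. For a cut vertex $u$, let $W(u)$ consist of $u$ and all
components of $F\setminus u$ not containing $o$. The set $W(u)$ is connected, has at
least two vertices, and $u$ is its only vertex with neighbors outside it. Any two of
these sets are disjoint or nested. Write $u\preceq u'$ if $u\in W(u')$. This
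is the descendant relation of a rooted forest on the cut vertices, for which we
fix a left-to-right order.

Each set $U$ inherits the structure of an ordered rooted forest. \emph{Mark} a vertex
$u\in U$ if it has a neighbor in $W(u)\setminus U$. Up to isomorphism, there are at most
$4^d$ ordered rooted forests with $d$ nodes and, hence, at most $8^d$ marked ones.
So, it suffices to prove that $U=U'$ whenever $U=\{u_1,\ldots,u_d\}$ and
$U'=\{u'_1,\ldots,u'_d\}$ are as in the lemma and $u_i\mapsto u'_i$ is an isomorphism
of the marked ordered forests. We can suppose that
$\rho(F\setminus U)\le\rho(F\setminus U')$. Since $F\setminus U'$ is uniform,
Lemma~\ref{lem:rho} implies that
\begin{equation}\label{eq:meets}
\text{a connected set properly containing a component of $F\setminus U'$ meets $U$.}
\end{equation}

We show by induction from the bottom of the forest that $u_i\preceq u'_i$ for all $i$.
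If $u'_i$ is minimal in $U'$, then $W(u'_i)$ meets $U$ by \eqref{eq:meets}, and so
contains a minimal vertex of $U$. These sets $W(u'_i)$ are disjoint, and there are as
many of them as there are minimal vertices in $U$. Each therefore contains exactly
one such vertex, and the left-to-right order shows that it is $u_i$.

Now let $u'_i$ be non-minimal. Let $W$ be the union of the sets $W(u'_j)$ over all
$u'_j\prec u'_i$, so that $W\subseteq W(u'_i)\setminus u'_i$. By induction, $W$
contains all vertices of $U$ strictly below $u_i$. In particular, $u_i$ and $u'_i$
have a common descendant and are comparable. Assume that $u'_i\prec u_i$. Then $u_i$
has no neighbor in $W$ and is therefore marked. So $u'_i$ is marked too, that is, it
has a neighbor in a component $M\subset W(u'_i)$ of $F\setminus U'$. The connected set
$M\cup\{u'_i\}$ contains a vertex outside $W$ and contains no $u'_j\prec u'_i$. Hence
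it is disjoint from $W$. As $U\cap W(u'_i)\subseteq W$, it is also disjoint from $U$,
contrary to \eqref{eq:meets}. This completes the induction.

The component of $o$ in $F\setminus U'$ avoids all sets $W(u'_i)$ and, hence, avoids
$U$. It follows that $\rho(F\setminus U')\le\rho(F\setminus U)$. We can thus
interchange $U$ and $U'$ and conclude that $u_i=u'_i$ for all $i$.
\end{proof}

\begin{lemma}\label{lem:uniform}
Suppose that $c_s(\Gamma)\ge16\,c_{s-1}(\Gamma)$ for all $1\le s\le\ell$.
\begin{enumerate}
\item For $1\le s\le\ell+1$, at most $16\,c_{s-1}(\Gamma)$ sets of $|\Gamma|-s$
vertices are uniform and disconnected.
\item For $0\le s\le\ell$, at most $2\,c_s(\Gamma)$ sets of $|\Gamma|-s$ vertices are
uniform.
\end{enumerate}
\end{lemma}

\begin{proof}
For a disconnected uniform set $X$, take an inclusion-minimal $U$ such that $X\cup U$
is connected. Then $U$ consists of cut vertices of $X\cup U$. By Lemma~\ref{lem:cuts},
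the number of sets $X$ is at most
$\sum_{d\ge1}8^dc_{s-d}(\Gamma)\le16\,c_{s-1}(\Gamma)$. This proves Part 1, and Part 2
follows.
\end{proof}

Our last lemma ensures that a small component cannot always hide behind a large
similar one.

\begin{lemma}\label{lem:escape}
Let $K$ and $F$ be connected graphs with $|F|=m+2$ and $m\ge12|K|$. Then $F$ has a
connected set of $m$ vertices that is not similar to~$K$.
\end{lemma}

\begin{proof}
Assume that all connected $m$-sets are similar to $K$. Call a pair of vertices
$\{x,y\}$ \emph{removable} if its deletion leaves $F$ connected, and let $f(x,y)$ be
the number of edges incident with $x$ or $y$. By Lemma~\ref{lem:rho}, all connected
$m$-sets have the same invariant $\cor$. Hence $f$ is constant on the removable pairs.

The graph $K$ is not a tree, because a connected graph with the same average degree
as a tree has the same order. Thus every connected $m$-set contains a cycle.
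Let $\Delta$ be the maximum degree of $K$. Every smaller connected set extends to a
connected $m$-set, so $F$ also has maximum degree $\Delta$. Since $F$ is neither a path
nor a cycle, we have $\Delta\ge3$ and $\beta(K)\ge\Delta+1$. If $y$ is a non-cut vertex
of $F$, then $F\setminus y$ contains a connected $m$-set, and so
$\beta(F\setminus y)\ge12(\Delta+1)$. By Lemma~\ref{lem:noncut}, $F\setminus y$ has at
least $2\Delta+2$ non-cut vertices. Therefore,
\begin{equation}\label{eq:partners}
\text{each non-cut vertex forms removable pairs with at least two non-neighbors.}
\end{equation}

\emph{Case 1: $F$ has no leaves.}
An \emph{end block} is a block containing at most one cut vertex. Among the non-cut
vertices in the end blocks of $F$, let $x$ have the smallest degree. Its block $B$ is
2-connected, so $x$ has two neighbors that are non-cut vertices of $B\setminus x$.
(This is clear if $B\setminus x$ has no cut vertex, and otherwise each end block of
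$B\setminus x$ contains such a neighbor.) One of them, say $y$, is not a cut vertex of
$F$, and then $\{x,y\}$ is removable. There is also a non-cut vertex $x'$ in an end
block such that $x'$ is not adjacent to $y$ and $\{x',y\}$ is removable: take $x'$ in
another end block if $B\ne F$, and use \eqref{eq:partners} if $B=F$. Now
$f(x,y)=f(x',y)$ gives $\deg x'=\deg x-1$, contrary to the choice of $x$.

\emph{Case 2: $F$ has a leaf $x$.}
Let $y$ be another non-cut vertex. It is not adjacent to $x$, and $\{x,y\}$ is
removable. By \eqref{eq:partners}, $y$ forms a removable pair with a non-neighbor
$x'\ne x$, which must then be a leaf too. The pair $\{x,x'\}$ shows that $f=2$.

The \emph{core} of a connected graph with a cycle is what remains after repeatedly
deleting all leaves. For a core vertex $v$, let $p_v$ be the number of non-core vertices
in the tree hanging from $v$. Each round of deletion removes entire color classes, and
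induction on the rounds shows that the color of $v$ determines both its membership in
the core and $p_v$. So all connected $m$-sets have the same multiset of numbers $p_v$.
Some connected $m$-set contains $x$, and hence $K$ has a leaf. Consequently, at least
$m/|K|\ge12$ of these numbers are positive in $F\setminus\{x,x'\}$, and thus also in $F$.

Consider the numbers $p_v$ in $F$. If $p_v,p_w\ge2$ for some $v\ne w$, we can prune two
vertices at $v$, or two at $w$, or one at each. By strict convexity, the three outcomes
do not all have the same sum of squares. If $p_v\ge2$ for exactly one $v$, then pruning
two vertices at $v$ lowers the maximum, while pruning two leaves elsewhere does not.
Hence $p_v\le1$ for all $v$. Let $v$ be a non-cut vertex of the core. Together with its
leaf, or with any leaf if $p_v=0$, it forms a removable pair with $f\ge3$, a
contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{s:main}

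Let $n\ge14400\,\ell^2$ and $k=n-\ell$. Suppose that a connected graph $G$ and a
disconnected graph $H$ satisfy $\dcor_k(G)=\dcor_k(H)$. By Lemma~\ref{lem:giant}, we
have $H=H_1+R$, where $H_1$ is connected and $r=|R|$ satisfies $1\le r\le\ell$. Note
that $k=|H_1|-(\ell-r)$. Let $K$ be a component of $R$ with the largest spectral
radius, and set $a=|K|$ and $\lambda=\rho(K)$. Call a graph \emph{heavy} if its
spectral radius exceeds $\lambda$.

\begin{claim}\label{cl:heavy}
Every card of $G$ is heavy.
\end{claim}

\begin{subproof}
The graph $H_1$ has a connected set $X$ of $k-a$ vertices that is not similar to $K$.
This is obvious for $a=1$ and follows from Lemma~\ref{lem:escape} for $a\ge2$. The mate
of the card $X+K$ has a component that is similar to $K$ and has at most $a$ vertices.
Adding a neighbor of this component in $G$, we obtain a connected heavy set $Q$ with
$|Q|\le a+1$. Fix a vertex $o\in Q$.

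For a vertex $z$ of $G$, let $\mathcal S_z$ be the family of all $\ell$-sets $S$ such
that $z$ lies in a component $M$ of $G\setminus S$ with $\rho(M)=\lambda$ and
$o\notin M$. We show that $|\mathcal S_z|\le\binom n{\ell-1}$. Given $S\in\mathcal S_z$,
choose a neighbor $u$ of $M$ that is closer to $o$ in $G$ than every vertex of $M$.
Then $u\in S$, and it is enough to check that the map $S\mapsto S\setminus u$ is
injective. Let $S'\ne S$, with the corresponding $M'$ and $u'$, have the same image.
If $u'\notin M$, then the heavy connected set $M\cup\{u\}$ avoids $S'$ and so lies in
$M'$, which is impossible. Hence $u'\in M$ and, likewise, $u\in M'$. But then each of
$u$ and $u'$ is closer to $o$ than the other.

Now assume that a card $G\setminus Z$ is not heavy, and let $S$ be a uniformly random
$\ell$-set of vertices. A random card of $H$ contains $K$ with probability at least
$1-\ell^2/n$. With at least this probability, $G\setminus S$ has a component $M$ with
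$\rho(M)=\lambda$. Suppose that this happens and $S$ avoids $Z\cup Q$. Then $o\notin M$,
as otherwise $Q\subseteq M$. Moreover, $M$ becomes heavy after adding a neighbor from
$S$, and so $M$ meets $Z$. Thus $S\in\mathcal S_z$ for some $z\in Z$. We obtain
$$
1-\frac{\ell^2}n\le\frac{(2\ell+1)\ell}n+\ell\cdot\frac{\ell}{n-\ell+1}\le\frac{5\ell^2}n,
$$
which is false.
\end{subproof}

\begin{claim}\label{cl:beta}
Both $\beta(G)$ and $\beta(H_1)$ are at least $n/(15r)$.
\end{claim}

\begin{subproof}
Call a vertex of $G$ \emph{remote} if all vertices within distance $r+1$ of it have
degree 2. Assume that there is a set $S$ of $\ell$ remote vertices with pairwise
distances greater than $r+1$. Every component of $G\setminus S$ then contains a path
$x_1\ldots x_{r+1}$ in which $x_1$ is a leaf and $x_2,\ldots,x_r$ have degree 2.
Any similar graph contains such a path too, and so has more than $r$ vertices.
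Therefore, the mate $H\setminus S'$ of $G\setminus S$ satisfies $R\subseteq S'$.
By Lemma~\ref{lem:stars}, $G$ and $H$ have equally many edges and equally many claws.
The deletion of $S$ destroys $2\ell$ edges and no claw, so the same is true of $S'$.
It follows that $S'$ is an independent set of vertices of degree 2. Such a set cannot
contain a component of $H$.

Thus no such $S$ exists, and a greedy choice shows that $G$ has at most
$(2r+3)\ell\le n/2$ remote vertices. In particular, $G$ is neither a path nor a cycle.
Deleting the $\beta(G)$ vertices covered by claws leaves a union of paths. Each path is
adjacent to a covered vertex of degree 2, which has only one uncovered neighbor. So
there are at most $\beta(G)$ paths, and each contains at most $2(r+2)$ non-remote
vertices. Hence $n/2\le(2r+5)\beta(G)\le7r\beta(G)$.

A given claw lies in a random card with probability at least $1-4\ell/n$. Some card $X$
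of $G$ therefore has $\beta(X)\ge\beta(G)-4\ell$, and so does its mate. It follows that
$\beta(H_1)\ge n/(14r)-4\ell-r\ge n/(15r)$.
\end{subproof}

Set $g=n/(180\,r\ell)$, so that $g\ge80$. By Claim~\ref{cl:beta} and
Lemma~\ref{lem:growth},
\begin{equation}\label{eq:growth}
c_s(G)\ge g\,c_{s-1}(G)\quad\text{and}\quad c_s(H_1)\ge g\,c_{s-1}(H_1)
\quad\text{for }1\le s\le\ell.
\end{equation}
By Claim~\ref{cl:heavy}, the mate of a connected card of $G$ is uniform and heavy.
None of its components can lie in $R$, so it is a subset of $H_1$. Part 2 of
Lemma~\ref{lem:uniform} gives
\begin{equation}\label{eq:conn}
c_\ell(G)\le2\,c_{\ell-r}(H_1).
\end{equation}

Let $N$ be the number of cards of the form $Y+x$, where $x$ is an isolated vertex and
$Y$ is a uniform graph with at least one edge. This number is the same for $G$ and $H$.
In $H$, we can take any $x\in R$ and any connected set $Y\subset H_1$ of $k-1$ vertices.
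Hence
\begin{equation}\label{eq:lower}
N\ge r\,c_{\ell-r+1}(H_1)\ge rg\,c_{\ell-r}(H_1).
\end{equation}

\begin{claim}\label{cl:upper}
$N\le34\,\ell\,c_\ell(G)$.
\end{claim}

\begin{subproof}
We count the cards $Y+x$ in $G$. By Part 1 of Lemma~\ref{lem:uniform}, there are at most
$16\,c_\ell(G)$ choices of a disconnected $Y$, each with at most $\ell+1\le2\ell$
choices of $x$.

If $Y$ is connected, take a shortest path $x=x_1,\ldots,x_{d+1}$ from $x$ to $Y$ in $G$.
Here $d\ge2$, and the set $X=Y\cup\{x_2,\ldots,x_d\}$ is counted by $c_{\ell+2-d}(G)$.
In the graph $X\cup\{x\}$, the vertex $x$ is a leaf and $x_2,\ldots,x_{d-1}$ have degree 2.
We can therefore recover the vertices $x_2,\ldots,x_d$, and with them $Y$, from $X$ and $x$.
There are at most $\ell$ choices of $x\notin X$. By \eqref{eq:growth}, the number of these
cards is at most $\ell\sum_{d\ge2}c_{\ell+2-d}(G)\le2\ell\,c_\ell(G)$.
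\end{subproof}

Inequalities \eqref{eq:conn} and \eqref{eq:lower} together with Claim~\ref{cl:upper}
give $rg\le68\,\ell$, that is, $n\le12240\,\ell^2$. This contradicts our assumption on $n$
and proves Theorem~\ref{thm:main}.

\section{Proof of Theorem \ref{thm:degree}}

Suppose that $G$ is connected, $H$ is disconnected, $\dcor_k(G)=\dcor_k(H)$, and one of
the two graphs has minimum degree $\delta$. Since $n\ge1200\,\ell$,
Lemma~\ref{lem:stars} shows that both do. Define $H_1$, $R$, $r$, $K$, $a$, and heavy
graphs as in Section~\ref{s:main}, and note that $a\ge\delta+1$. This time we put all of
$K$, rather than a single vertex of $R$, on a card. Set
\begin{equation}\label{eq:g}
g=\frac n{24\,\ell}\ge50\,n^{6/(\delta+1)}.
\end{equation}
We have $\beta(G)=n$ and $\beta(H_1)=n-r$, so Lemma~\ref{lem:growth} applies to both
graphs with this $g$ and with $q=a+1$.

Call a card \emph{special} if it has the form $Y+P$, where $P$ is the union of all
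components similar to $K$, $|P|=a$, and $Y$ is uniform. The number $N$ of special cards is
the same for $G$ and $H$. By Lemma~\ref{lem:escape}, every connected $(k-a)$-set in $H_1$
can be turned into a connected set $Y$ not similar to $K$ by adding two vertices and then
deleting two. The card $Y+K$ is special, and each $Y$ arises at most $n^4$ times. Hence
\begin{equation}\label{eq:lower2}
N\ge n^{-4}c_{\ell-r+a}(H_1)\ge n^{-4}g^a\,c_{\ell-r}(H_1).
\end{equation}

Let $\mathcal Q$ be the family of all connected heavy sets in $G$ with at most $a+1$
vertices. It is nonempty because $G$ has a special card. Write $h_s=c_s(G,\mathcal Q)$.
The cards counted by $h_\ell$ are connected and heavy, so, as in \eqref{eq:conn},
\begin{equation}\label{eq:conn2}
h_\ell\le2\,c_{\ell-r}(H_1).
\end{equation}

\begin{claim}\label{cl:upper2}
$N\le2\cdot32^an^{2p}h_\ell$, where $p=\lfloor a/(\delta+1)\rfloor$.
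\end{claim}

\begin{subproof}
For each vertex of $G$, fix a search order starting at it. Let $Y+P$ be a special card of
$G$. Each component of $P$ has minimum degree at least $\delta$, so there are at most $p$
of them. Choose vertices $x_1,\ldots,x_p\in P$, with repetitions if needed, representing
all these components. Let $U$ be an inclusion-minimal set such that $Y'=Y\cup U$ is
connected. Let $I_i$ be the longest initial segment of the search order from $x_i$ that
avoids $Y'$; it is empty if $x_i\in Y'$. The set
$$
X=Y'\cup I_1\cup\dots\cup I_p\cup P
$$
is connected and has $k+d$ vertices for some $0\le d\le\ell$. A component of $P$ together
with a neighbor in $X$ belongs to $\mathcal Q$. Hence $X$ is counted by $h_{\ell-d}$.

Given $X$, the card is determined by the following data.
\begin{itemize}
\item The vertices $x_i$ and the numbers $|I_i|$, for which there are at most $n^{2p}$
possibilities.
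\item The set $P$. We find it by searching $X$ from $x_1,\ldots,x_p$ and asking, for each
new neighbor of the part found so far, whether it belongs to $P$. No vertex of $Y$ is ever
queried, so there are at most $2^{a+d}$ possibilities.
\item The set $P\setminus Y'$, with at most $2^a$ possibilities. Removing it and the
segments $I_i$ from $X$ leaves $Y'$.
\item The set $U$. It consists of $|Y'|-(k-a)\le a+d$ cut vertices of $Y'$, so
Lemma~\ref{lem:cuts} leaves at most $8^{a+d}$ possibilities.
\end{itemize}
Thus $N\le32^an^{2p}\sum_{d\ge0}16^dh_{\ell-d}$. The sum is at most $2h_\ell$ by
Lemma~\ref{lem:growth}, as $g\ge32$.
\end{subproof}

Inequalities \eqref{eq:lower2} and \eqref{eq:conn2} together with Claim~\ref{cl:upper2}
give $g^a\le4\cdot32^an^{2p+4}$. Since $a\ge\delta+1\ge4$, we have $4^{1/a}\le\sqrt2$ and
$(2p+4)/a\le6/(\delta+1)$. Therefore $g<46\,n^{6/(\delta+1)}$, which contradicts
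\eqref{eq:g} and proves Theorem~\ref{thm:degree}.

\end{document}
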